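# Squared error-optimal shrinkage of discrete probabilities towards an arbitrary target

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum likelihood estimator of a discrete distribution is often shrunk towards a target computed from the same $n$ observations. The weight which minimises the squared error (SE) for the given sample depends on the unknown distribution. We show that this weight can be imitated for every known target, with no smoothness or stability assumption. Let $\gamma$ be one minus the Gini index of the distribution. On any finite alphabet, an explicit randomised rule has expected excess SE of order at most $n^{-1}(\gamma+n^{-1}\log^2n)^{1/4}$. A modification of it satisfies an analogue of Stone's theorem: its SE divided by the minimal SE tends to 1 in probability, provided that $\gamma\to0$ and the minimal SE is of larger order than $\gamma/n$. For $m$ cells with probabilities $O(1/m)$ and $n\le m$, the minimax excess for the worst target has exact order $\min\{nm^{-2},n^{-1/2}m^{-3/4}\}$. At $n=m$ this is polynomially larger than the cost of imitating the weight which minimises the mean SE. For fixed $m$ and large $n$ our bounds do not match. In that regime we also raise the known lower bound for estimating the probability of a data-dependent event from $m^{1/2}/n$ to $m^{2/3}/n$.

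**Keywords** Discrete distribution · Shrinkage estimator · Squared error · Oracle inequality · Crossvalidation · Sample amplification · Gini index

## 1 Introduction

This paper asks whether the amount of shrinkage which is best for the observed sample can be found from that sample. The question arises in sparse contingency tables, where cell fractions are noisy and are therefore mixed with a more stable target. Hausser and Strimmer (2009) take the uniform distribution as the target, and Sechidis et al. (2019) take the product of the empirical marginals. Both choose the mixing weight by minimising an estimate of the mean squared error (MSE).

Łazęcka and Mielniczuk (2022) proposed to aim at the weight $\lambda_{SE}$ which minimises the squared error (SE) itself. They observed that its risk never exceeds that of the best fixed weight, and they estimated it by crossvalidation for the two targets above. Their motivation was the theorem of Stone (1984), by which a crossvalidated bandwidth asymptotically attains the smallest integrated SE for every bounded density.

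However, $\lambda_{SE}$ is an oracle, and no counterpart of Stone's theorem was given for its estimators. Moreover, the most attractive targets are chosen from the data, for instance by variable selection. Such a target may change completely when one observation is deleted, so the usual justification of crossvalidation is lost (cf. Kearns and Ron 1999).

We treat all targets at once and obtain three groups of results.

First, the oracle can be imitated. We construct a rule whose expected excess SE is a vanishing fraction of the risk of the maximum likelihood (ML) estimator whenever $n\to\infty$ and the Gini index tends to 1 (Theorem 1). The bound does not involve the number of cells, and the target is evaluated about $n^{1/4}$ times.

Secondly, Stone's theorem has an analogue for every target. The ratio of the attained SE to the oracle SE tends to 1 under the same conditions, unless the oracle SE is as small as the variance of one typical cell fraction (Theorem 2). A version in expectation holds for bounded cell probabilities (Theorem 3).

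Thirdly, we find what the SE oracle costs. For $m$ cells with probabilities $O(1/m)$ we determine the minimax excess for all $n\le m$ (Theorem 4). With one observation per cell it is a fraction of order $m^{-1/4}$ of the ML risk, whereas the MSE oracle costs a fraction of order at most $m^{-1/2}\log m$ (Theorem 5). For very large $n$ we prove only that the SE fraction lies between $m^{-1/3}$ and $m^{-1/4}$, up to constants (Theorems 4 and 6).

Section 2 states the problem and reviews earlier work. Section 3 introduces the rule and Sect. 4 proves its asymptotic optimality. Section 5 gives the minimax rates. Section 6 discusses targets obtained by variable selection, and Sect. 7 lists what remains open. The lower bounds are proved in the appendices.

## 2 Shrinkage estimators: the problem and previous approaches

### 2.1 Two oracles

Let $X_1,\dots,X_n$, $n\ge2$, be independent observations from a distribution $p$ on $m\ge2$ cells. Write $N$ for the vector of counts and $\hat p=N/n$ for the ML estimator. A *target* is any known map which assigns a probability vector $\hat p^{(1)}$ to $N$. Put

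$$\hat p_\lambda=\lambda\hat p^{(1)}+(1-\lambda)\hat p,\qquad SE(\lambda)=\|\hat p_\lambda-p\|^2,\qquad MSE(\lambda)=\mathbb E\,SE(\lambda),$$

where the norm is Euclidean. Let $\lambda_{SE}$ and $\lambda_{MSE}$ minimise these functions over $[0,1]$. Inequality (18) of Łazęcka and Mielniczuk (2022) reads

$$\mathbb E\,SE(\lambda_{SE})\le MSE(\lambda_{MSE}).\tag{1}$$

A *rule* $\hat\lambda$ is a possibly randomised function of the observations with values in $[0,1]$. It may evaluate the target at other count vectors, but it receives no further observations.

We write $\gamma=\|p\|^2$, so that $1-\gamma$ is the Gini index and $(1-\gamma)/n$ is the ML risk. For $K\ge2$ let

$$\mathcal P_K=\{p:\max_xp(x)\le K/m\}.$$

This class corresponds to Stone's assumption of a bounded density. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

### 2.2 Reusing the sample

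Oracle inequalities for arbitrary estimators are usually obtained by sample splitting (Rigollet and Tsybakov 2007). The benchmark is then an estimator computed from fewer observations. Results without splitting typically require structure, such as the affine form in Bellec (2018).

The closest work concerns the probability of an event chosen from the sample. Gastpar et al. (2024) and Feldman et al. (2026a) showed that it cannot always be estimated when $n\lesssim\sqrt m$. Feldman et al. (2026b) estimated it with MSE

$$O\big(m^{1/4}n^{-1/2}\log^{1/2}(1+m/n)\big),$$

which is $O(m^{3/4}/n)$ for $n\ge m$. They proved a lower bound of order $\min\{1,\sqrt m/n\}$ and left the gap open. Their upper bound is trivial for $m\ge n^2$, and applied directly to our problem it gives an error larger than the ML risk.

Their method runs online updates in reverse order along a chain of samples, which is produced by the sample amplification of Axelrod et al. (2020). We borrow this recursion in Lemma 3. What is new in Sect. 3 is a resampling scheme with cell-dependent rates, which removes the dependence on $m$.

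We use two known facts.

**(F1)** (Feldman et al. 2026b, amplification by one sample.) Add to $j$ observations from $p$ a copy of one of them, chosen uniformly, and let $N^\circ$ be the resulting counts. The $\chi^2$ divergence of the law of $N^\circ$ from that of $N'\sim\mathrm{Mult}(j+1,p)$ is at most $2m/j^2$. Hence, for any function $F$,

$$\mathbb EF(N^\circ)\le\mathbb EF(N')+\frac{\sqrt{2m}}{j}\big(\mathbb EF(N')^2\big)^{1/2}.$$

By Jensen's inequality this remains true when the parameters are random and $F$ depends on them.

**(F2)** (Minimax theorem; see Sion 1958.) Let $\Phi(\cdot,\theta)$ be convex and continuous on a compact convex set for each $\theta$. Then $\min_a\sup_\theta\Phi(a,\theta)$ equals the supremum of $\min_a\mathbb E\Phi(a,\theta)$ over finitely supported priors on $\theta$. We apply this to non-randomised rules based on $N$, which form a finite-dimensional cube.

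## 3 Shrinkage estimators: a proposal based on crossvalidation with refilling

Let $u=u(N)$ be the unit vector in the direction of $\hat p^{(1)}-\hat p$, or any fixed unit vector if the difference vanishes. For $q\in\mathbb R^m$ let $\lambda(q)$ minimise $\|\hat p_\lambda-q\|$ over $[0,1]$. The first lemma shows that $q$ has to be accurate in one data-dependent direction only.

**Lemma 1** *For all $q,p\in\mathbb R^m$ and $\lambda\in[0,1]$,*

$$\|\hat p_{\lambda(q)}-p\|^2-\|\hat p_\lambda-p\|^2\le\langle u,q-p\rangle^2.$$

*Proof* Put $a=\hat p_{\lambda(q)}$ and $\hat p_\lambda=a+su$. Since $a$ is the projection of $q$ on the segment, $s\langle u,q-a\rangle\le0$. The left side equals $2s\langle u,p-a\rangle-s^2$, which is at most $2s\langle u,p-q\rangle-s^2\le\langle u,p-q\rangle^2$. □

**Lemma 2** *Let $\sigma=\|\hat p-p\|$. Then $\mathrm{Var}(\sigma^2)\le4\gamma/n^2$ and $\mathbb E(\sqrt n\sigma-1)^2\le5\gamma$.*

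*Proof* Let $\xi_i=e_{X_i}-p$, where $e_x$ is the $x$th basis vector. The terms of

$$n^2\sigma^2=\sum_i\|\xi_i\|^2+2\sum_{i<j}\langle\xi_i,\xi_j\rangle$$

are uncorrelated. We have $\mathrm{Var}\|\xi_1\|^2=4\,\mathrm{Var}\,p(X_1)\le4\gamma$ and $\mathbb E\langle\xi_1,\xi_2\rangle^2=\gamma-2\sum_xp^3(x)+\gamma^2\le\gamma$. This gives the first claim. The second follows from $|\sqrt n\sigma-1|\le|n\sigma^2-1|$ and $\mathbb E\,n\sigma^2=1-\gamma$. □

### 3.1 The refilling step and the recursion

Put $\nu=\lfloor n/3\rfloor$ and split off three disjoint parts of the sample, each of size $\nu$. Two of them are pilots and the third is the working part $Z$. All observations outside $Z$ are frozen. From the frozen observations we choose:

- a function $h$ from the cells to $(0,1]$;
- a probability vector $g$ supported on observed cells;
- a closed ball $\mathcal B\subset\mathbb R^m$, whose squared diameter is denoted by $\Delta$.

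A *refilling step* removes each $Z_i$ independently with probability $h(Z_i)$ and puts an independent draw from $g$ in its place. It returns the new working part $Z^*$ and the vector

$$z=\frac1\nu\sum_{i\text{ removed}}\frac{e_{Z_i}}{h(Z_i)}.$$

The refilled sample still has size $n$, so the target can be evaluated on it. We write $u(Z^*)$ for the resulting direction.

Let $Q_0(Z)$ be the centre of $\mathcal B$. To compute $Q_{k+1}(Z)$, apply a refilling step to $Z$, compute $q=Q_k(Z^*)$ with fresh randomness, and set

$$Q_{k+1}(Z)=\Pi_{\mathcal B}\big(q+\langle u(Z^*),z-q\rangle\,u(Z^*)\big),$$

where $\Pi_{\mathcal B}$ is the projection on $\mathcal B$. The output is $\hat q=Q_k(Z)$, with $k$ uniform on $\{0,\dots,T-1\}$ and $T=\lceil n^{1/4}\rceil$.

Below, products of vectors are taken cellwise, and $\|v\|_*^2=\sum_{x:p(x)>0}v^2(x)/p(x)$.

**Lemma 3** *Let $\mu=\max_xp(x)/h(x)$, $\chi=\|\langle p,h\rangle g-ph\|_*$ and $d=\mathrm{dist}(p,\mathcal B)$. Conditionally on the frozen observations,*

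$$\mathbb E\langle u,\hat q-p\rangle^2\le2\Delta\big(T^{-1}+\sqrt\nu\,\chi\big)+8\mu/\nu+6d^2.\tag{2}$$

*Moreover, $\langle u,\hat q-p\rangle^2\le2\Delta+2d^2$ always.*

*Proof* The second claim holds because $\hat q\in\mathcal B$.

Put $\bar h=\langle p,h\rangle$ and $u^*=u(Z^*)$. The entries of $Z^*$ are independent with law $p-ph+\bar hg$, whose $\chi^2$ divergence from $p$ is $\chi^2$. By Pinsker's inequality, the laws of $Z^*$ and $Z$ are within total variation distance $\sqrt\nu\chi$.

The number $M$ of removed entries is $\mathrm{Bin}(\nu,\bar h)$. Given their positions and $Z^*$, the removed values are independent with law $ph/\bar h$. Thus $\langle u^*,z\rangle$ has conditional mean $M\langle u^*,p\rangle/(\nu\bar h)$ and conditional variance at most $M\mu/(\nu^2\bar h)$. The Cauchy–Schwarz inequality gives $\langle u^*,p\rangle^2\le\mu\bar h$. Therefore

$$\mathbb E\langle u^*,z-p\rangle^2\le2\mu/\nu.$$

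Let $p^\circ=\Pi_{\mathcal B}p$ and

$$a_k=\mathbb E\|Q_k(Z)-p^\circ\|^2,\qquad b_k=\mathbb E\langle u(Z),Q_k(Z)-p^\circ\rangle^2.$$

Projection does not increase the distance to $p^\circ$, so

$$\|Q_{k+1}(Z)-p^\circ\|^2\le\big[\|q-p^\circ\|^2-\langle u^*,q-p^\circ\rangle^2\big]+\langle u^*,z-p^\circ\rangle^2.$$

The bracket lies in $[0,\Delta]$ and depends only on $Z^*$ and fresh randomness. Its expectation would be $a_k-b_k$ if $Z^*$ had the law of $Z$. Hence

$$a_{k+1}\le a_k-b_k+\Delta\sqrt\nu\chi+4\mu/\nu+2d^2.$$

Sum over $k<T$ and use $a_0\le\Delta$. Then (2) follows from $\langle u,\hat q-p\rangle^2\le2\langle u,\hat q-p^\circ\rangle^2+2d^2$. □

### 3.2 A choice which works for every distribution

To keep $\mu$ small, observations in heavy cells must be removed more often than those in light cells. To keep $\chi$ small, cells seen only once must not be copied, since their probabilities may be arbitrarily small. The second difficulty was pointed out by Axelrod et al. (2020).

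Let $N_1$ be the counts in the first pilot and $\tilde p$ the empirical distribution of the second. Put $\ell=4\log n$ and

$$q_0=\frac{(N_1-1)_+}{\nu},\qquad\rho=\sum_xq_0(x),\qquad w=q_0+\frac\ell\nu,\qquad\hat a=\|q_0\|+\frac\ell{\sqrt\nu}.$$

We choose

$$h=\frac{w}{2\sqrt{\hat a}},\qquad g=\frac{q_0\tilde p+\ell q_0/(\nu\rho)}{\langle w,\tilde p\rangle},\qquad\mathcal B=\Big\{q:\|q-q_0\|^2\le\frac{3\rho}\nu\Big\}.\tag{3}$$

For the finitely many $n$ with $\ell>\sqrt\nu$ we put $\hat q=\hat p$ instead. For all other $n$ we have $w\le\hat a\le2$, so $h\le1$. If $\rho=0$, then $\mathcal B=\{0\}$ and we put $\hat q=0$. Finally, let

$$\eta=\Big(\gamma+\frac{\log^2n}n\Big)^{1/4}.$$

**Theorem 1** *For every $m$, $n$, target and distribution $p$, the choice (3) gives $\mathbb E\langle u,\hat q-p\rangle^2\le C\eta/n$. Consequently the rule $\hat\lambda=\lambda(\hat q)$ satisfies*

$$\mathbb E\,SE(\hat\lambda)\le\mathbb E\,SE(\lambda_{SE})+C\eta/n.$$

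*Proof* By Lemma 1 only the first claim needs proof. It is immediate for the exceptional $n$, so assume $4\le\ell\le\sqrt\nu$. Put $a=\sqrt\gamma+\ell/\sqrt\nu$. Then $a\le2$ and $\sqrt a\lesssim\eta$.

*Step 1: the ball.* Let $O$ be the set of cells seen in the first pilot and $\hat p_1=N_1/\nu$. Then $q_0=\hat p_1-1_O/\nu$ and $|O|=\nu(1-\rho)$. Expanding the square gives

$$\|q_0-p\|^2-\frac{3\rho}\nu=\Big(\|\hat p_1-p\|^2-\frac1\nu\Big)+\frac2\nu\big(p(O)-2\rho\big).$$

The function $\varphi(i)=\sum_xp(x)\{1-(1-p(x))^i\}$ is concave and $\varphi(0)=0$. We have $\mathbb Ep(O)=\varphi(\nu)$ and

$$\mathbb E\rho=\frac1\nu\sum_{i<\nu}\varphi(i)\ge\frac{\nu-1}{2\nu}\varphi(\nu).$$

Thus $\mathbb E(p(O)-2\rho)\le1/\nu$.

The events $\{x\in O\}$ are negatively correlated, so $\mathrm{Var}\,p(O)\le\sum_xp^2(x)(1-p(x))^\nu\le1/\nu$. Also $\mathrm{Var}\,\rho\le1/\nu$ by the Efron–Stein inequality. Together with Lemma 2 this yields

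$$\mathbb Ed^2\le\mathbb E\Big(\|q_0-p\|^2-\frac{3\rho}\nu\Big)_+\le\frac{2\sqrt\gamma}\nu+\frac8{\nu^{3/2}}\le\frac{2a}\nu.\tag{4}$$

*Step 2: a good event.* Put $H=\langle w,p\rangle$ and $\hat H=\langle w,\tilde p\rangle$. Let $G$ be the event on which

$$\|q_0-p\|^2\le4/\nu,\qquad p\le4w\ \text{ in every cell},\qquad\hat H\ge H/2.$$

By (4), the first condition fails with probability at most $2a$. When it holds, $a/2\le\hat a\le3a/2$.

The second can fail only in a cell with $\nu p(x)>4\ell$ and $N_1(x)\le\nu p(x)/2$. There are at most $\nu$ cells with the former property. Chernoff's bound therefore gives a failure probability of at most $\nu e^{-\ell/2}\le1/n$.

Given the first pilot, $\hat H$ has mean $H\ge\ell/\nu$ and variance at most $\hat aH/\nu$. So the third condition fails with conditional probability at most $4\hat a/\ell\le\hat a$. Altogether $P(G^c)\le5a$.

*Step 3: the divergence.* Suppose that $G$ holds and $\rho>0$. Then $\mu\le8\sqrt{\hat a}\lesssim\sqrt a$ and $\chi=\|Hg-pw\|_*/(2\sqrt{\hat a})$. Write

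$$Hg-pw=\frac H{\hat H}\Big\{q_0(\tilde p-p)+\frac\ell\nu\Big(\frac{q_0}\rho-p\Big)\Big\}+\frac{H-\hat H}{\hat H}\,pw.$$

Here $\|pw\|_*^2\le\hat aH$ and $\|q_0/\rho-p\|_*^2=\|q_0\|_*^2/\rho^2-1$. Hence

$$\|Hg-pw\|_*\le2\|q_0(\tilde p-p)\|_*+2|H-\hat H|\sqrt{\hat a/H}+\frac{2\ell}{\nu\rho}\|q_0\|_*.$$

Given the first pilot, each of the first two terms has mean at most $2\hat a/\sqrt\nu$. Further, $\mathbb E\|q_0\|_*^2\le1$, because $(N_1-1)_+^2\le N_1(N_1-1)$. The factor $1/\rho$ in the last term is cancelled by $\Delta=12\rho/\nu$. We obtain

$$\mathbb E\big[\Delta\sqrt\nu\chi;\,G,\ \rho>0\big]\lesssim\frac1{\sqrt{\nu a}}\Big(\frac a{\sqrt\nu}+\frac\ell\nu\Big)\lesssim\frac{\sqrt a}\nu.$$

Now use (2) on $G\cap\{\rho>0\}$ and the second bound of Lemma 3 elsewhere. Since $1/T\le\sqrt a$, the total is at most $C\sqrt a/\nu$. □

**Remark 1** The proof applies to any unit vector $u(N)$. Thus Theorem 1 also holds when $\hat p$ is replaced by a second arbitrary estimator. The next section uses the ML estimator in an essential way.

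## 4 Asymptotic optimality of the regularisation parameter

Theorem 1 does not control the ratio of the errors when the target is so good that $SE(\lambda_{SE})$ is below $\eta/n$. In this case geometry helps. The segment starts at $\hat p$ and passes close to $p$, and by Lemma 2 the distance between these two points is nearly $n^{-1/2}$. One should therefore move by exactly this distance, as in the discrepancy principle of Morozov (1966).

Put $V=\langle u,p-\hat p\rangle$. For $0<\tau\le1/6$ define

$$S_\tau(v)=\begin{cases}n^{-1/2}&\text{if }|\sqrt nv-1|\le2\tau,\\ v&\text{otherwise.}\end{cases}$$

**Lemma 4** *If $|\sqrt n\sigma-1|\le1/2$ and $\sqrt n|v-V|\le\tau$, then*

$$(S_\tau(v)-V)^2\le12\tau\,SE(\lambda_{SE})+\frac2n(\sqrt n\sigma-1)^2.$$

*Proof* Put $x=\sqrt nV$ and $y=\sqrt n\sigma\ge|x|$. In both cases of the definition of $S_\tau$,

$$\sqrt n|S_\tau(v)-V|\le\min\{|1-x|,3\tau\}\le|1-y|+\min\{y-x,3\tau\}.$$

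Since $3\tau\le1/2\le y$, the square of the last minimum is at most $3\tau(y-x_+)$. On the other hand,

$$n\,SE(\lambda_{SE})\ge\min_{s\ge0}(y^2-2sx+s^2)=y^2-x_+^2\ge(y-x_+)/2.$$

Combining these bounds proves the claim. □

With $\hat q$ from Theorem 1, define

$$\hat V=\langle u,\hat q-\hat p\rangle,\qquad\hat\tau=\min\Big\{\frac16,\Big(\|\hat p\|^2+\frac{\log^2n}n\Big)^{1/12}\Big\},\qquad\tilde\lambda=\lambda\big(\hat p+S_{\hat\tau}(\hat V)u\big).$$

This rule has no free parameters.

**Theorem 2** *For every $m$, $n$, target, distribution $p$ and $\zeta>0$, with probability at least $1-C\eta^{1/3}-10/\zeta$,*

$$SE(\tilde\lambda)\le(1+C\eta^{1/3})\,SE(\lambda_{SE})+\zeta\gamma/n.$$

*Proof* By Lemma 2, $|\sqrt n\sigma-1|\le1/2$ except with probability $20\gamma\lesssim\eta^{1/3}$. On this event $\big|\|\hat p\|-\sqrt\gamma\big|\le3/(2\sqrt n)$, so that $c\eta^{1/3}\le\hat\tau\le C\eta^{1/3}$.

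By Theorem 1 and Markov's inequality, $\sqrt n|\hat V-V|\le c\eta^{1/3}$ except with probability $C\eta^{1/3}$. By Lemma 2, $2(\sqrt n\sigma-1)^2\le\zeta\gamma$ except with probability $10/\zeta$. Now apply Lemmas 1 and 4. □

**Corollary 1** *Let the alphabet, the distribution and the target vary arbitrarily as $n\to\infty$. If $\gamma\to0$ and $n\,SE(\lambda_{SE})/\gamma\to\infty$ in probability, then*

$$\frac{SE(\tilde\lambda)}{\min_{\lambda\in[0,1]}SE(\lambda)}\to1\quad\text{in probability.}$$

For $p\in\mathcal P_K$ the quantity $\gamma/n$ has order $1/(mn)$, that is, one $m$th of the ML risk. On this class a remainder of almost the same size is attainable in expectation.

**Theorem 3** *For every target, $K\ge2$ and $0<\varepsilon\le1$ there is a rule $\hat\lambda$ such that, for all $p\in\mathcal P_K$,*

$$\mathbb E\,SE(\hat\lambda)\le(1+\varepsilon)\,\mathbb E\,SE(\lambda_{SE})+\frac{CK^2\log^2m}{\varepsilon^5mn}.$$

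*Proof* By (F2) it suffices to prove the inequality on average under a finitely supported prior on $\mathcal P_K$. Put $t=K/m$ and $\tau=\varepsilon/26$.

For the analysis, extend the sample by further independent observations. Let $q_j=\mathbb E(p\mid X_1,\dots,X_j)$ and $r_j=\mathbb E\|q_j-p\|^2$. Take $\hat\lambda=\lambda(q_n)$, and write $R=\mathbb E\,SE(\lambda_{SE})$ and $E=\mathbb E\,SE(\hat\lambda)-R$. Then $r_n\le R+E$. By Lemma 1 and the orthogonality of martingale increments,

$$E\le\mathbb E\langle u,q_n-p\rangle^2\le r_n-r_{n+b}+\mathbb E(\tilde V-V)^2\tag{5}$$

for any function $\tilde V$ of the first $n+b$ observations.

We first find $v$ such that $\sqrt n|v-V|\le\tau$ except with probability $1/m$. If $nt\le\tau^2$, take $b=0$ and estimate $\langle u,p\rangle$ by 0. Otherwise estimate it by the median of $\lceil8\log m\rceil$ averages of $u(X_i)$, each over $\lceil4nt/\tau^2\rceil$ new observations. Given $p$ and $N$, each $u(X_i)$ has variance at most $t$, so the inequalities of Chebyshev and Hoeffding give the required accuracy. In both cases

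$$b\sqrt m/n\lesssim\kappa:=K\tau^{-2}m^{-1/2}\log m.$$

Let $\tilde V$ be $S_\tau(v)$ truncated to $[-2/\sqrt n,2/\sqrt n]$. The conditions of Lemma 4 fail with probability at most $1/m+20t$, and when they hold the truncation does not increase the error. In any case $n(\tilde V-V)^2\le18+2(\sqrt n\sigma-1)^2$. Hence

$$\mathbb E(\tilde V-V)^2\le12\tau R+Ct/n.$$

For $j\ge n$ we have $\|q_j-p\|^2\le2\sigma^2+2\mathbb E(\sigma^2\mid X_1,\dots,X_j)$. By Lemma 2, the excess of the right side over $4/n$ has $L^2$ norm at most $8\sqrt t/n$. Consequently

$$(\mathbb E\|q_j-p\|^4)^{1/2}\le2\sqrt{r_n/n}+8\sqrt t/n.$$

Evaluating $q_{j+1}$ at $N^\circ$ gives an estimator based on $j$ observations, whose risk is at least $r_j$. Apply (F1) and sum over $n\le j<n+b$. This gives

$$r_n-r_{n+b}\le C\kappa\big(\sqrt{r_n/n}+\sqrt t/n\big)\le\tau r_n+\frac{C\kappa^2}{\tau n}.$$

Substitution in (5) yields $(1-\tau)E\le13\tau R+C\kappa^2/(\tau n)$, which proves the theorem. □

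## 5 The price of SE-based regularisation

Define the minimax excess for the worst target by

$$\mathcal R_{SE}(n,m)=\sup_{\hat p^{(1)}}\ \inf_{\hat\lambda}\ \sup_{p\in\mathcal P_K}\big\{\mathbb E\,SE(\hat\lambda)-\mathbb E\,SE(\lambda_{SE})\big\}.$$

Define $\mathcal R_{MSE}(n,m)$ in the same way with $MSE(\lambda_{MSE})$ as the benchmark. By (1), $\mathcal R_{MSE}\le\mathcal R_{SE}$. In this section constants may depend on $K$, and $m_0$ is a sufficiently large absolute constant.

**Theorem 4** *Let $m\ge m_0$.*

(i) *If $n\le m$, then $\mathcal R_{SE}(n,m)\asymp\min\{nm^{-2},\,n^{-1/2}m^{-3/4}\}$.*

(ii) *If $n>m$, then $\mathcal R_{SE}(n,m)\lesssim n^{-1}m^{-1/4}$.*

*In particular, $\sup_nn\,\mathcal R_{SE}(n,m)\asymp m^{-1/4}$.*

*Proof* The lower bound is proved in Appendix A. For the upper bounds put $t=K/m$.

If $\hat p^{(1)}\ne\hat p$, the entries of $u$ sum to zero and at most $n$ of them are negative. The positive and negative parts of $u$ therefore have $\ell_1$ norm at most $\sqrt n$, and $|\langle u,p\rangle|\le t\sqrt n$. By Lemma 1 the rule $\lambda(0)$ has excess at most $nt^2$. This also covers $n=2$.

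For the other bounds use Lemma 3 with $h$ constant and $g=\tilde p$. Then $\mu\le t/h$ and $\mathbb E\sqrt\nu\chi\le h\sqrt m$.

If $n\le m$, take the ball of radius $\sqrt t$ about 0, so that $d=0$, and take $h=\nu^{-1/2}m^{-1/4}$.

If $n>m$, take the ball of radius $\nu^{-1/2}$ about $\tilde p$, so that $\mathbb Ed^2\le2\sqrt t/\nu$ by Lemma 2, and take $h=m^{-3/4}$.

In both cases (2) gives the stated bound. □

Taking $n=m$ shows that the exponent $1/4$ in Theorem 1 cannot be increased. The MSE oracle is cheaper.

**Theorem 5** *For all $n,m\ge2$ we have $\mathcal R_{MSE}(n,m)\lesssim n^{-1}m^{-1/2}\log(nm)$.*

*Proof* The function $MSE(\lambda)$ is quadratic with leading coefficient at most 2. Restricting $\lambda$ to the multiples of $1/(nm)$ therefore costs at most $2/(nm)^2$. By (F2) we may fix a finitely supported prior on pairs $(p,J)$, where $J$ belongs to this grid.

Put $q=\mathbb E(p\mid N)$, $q_J=\mathbb E(p\mid N,J)$ and $t=K/m$. Both vectors have entries at most $t$, so $\|q-q_J\|^2\le2t\,KL(q_J\|q)$. Lemma 1, applied with $q_J$ in place of $p$, gives

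$$\mathbb E\{SE(\lambda(q))-SE(J)\}\le2t\,I(J;X_{n+1}\mid N)=2t\{H(J\mid N)-H(J\mid N')\}.$$

Here $I$ is conditional mutual information, $H$ is conditional entropy, and $N'$ counts $n+1$ observations.

Let $F(N')=-\log P(J\mid N')$. Then $\mathbb EF(N')=H(J\mid N')$, while $H(J\mid N)\le\mathbb EF(N^\circ)$ by Gibbs' inequality. Moreover, $P\{F(N')>\log(nm+1)+x\}\le e^{-x}$. By (F1), the difference of the entropies is at most $C\sqrt m\log(nm)/n$. □

At $n=m$ the two prices are thus of order $m^{-5/4}$ and at most $m^{-3/2}\log m$. The lower bound in Theorem 4 relies on empty cells. For densely filled tables we prove a weaker one in Appendix B.

**Theorem 6** *For each $m\ge m_0$ there is $n_0(m)$ such that the following holds for $n\ge n_0(m)$.*

(i) *$\mathcal R_{SE}(n,m)\ge c\,n^{-1}m^{-1/3}$.*

(ii) *There is a map assigning a set of cells $A(N)$ to $N$ such that every estimator $\hat P$ satisfies*

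$$\sup_{p\in\mathcal P_2}\mathbb E\{\hat P-p(A(N))\}^2\ge c\,m^{2/3}/n.$$

Part (ii) shows that the lower bound $\sqrt m/n$ of Feldman et al. (2026b) is not the minimax rate in their problem.

## 6 Targets obtained by variable selection

Suppose that a cell is a pair $(x,y)$, where $x$ is a vector of discrete predictors and $y$ is a class label. Let $\hat S$ be the set of predictors returned by any procedure applied to $N$, such as forward selection by an information criterion with a data-dependent stopping rule. A natural target is

$$\hat p^{(1)}(x,y)=\hat p(x)\,\hat p(y\mid x_{\hat S}),$$

which treats $\hat S$ as a Markov Blanket of the label.

Theorems 1 and 2 apply to this target as they stand. They do not require $\hat S$ to be correct, consistent or stable. The table may have exponentially many cells, since only $\gamma\le\max_{x,y}p(x,y)$ enters the bounds. The selection procedure is run at most $\lceil n^{1/4}\rceil$ times, against $n$ times for leave-one-out crossvalidation.

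These guarantees concern the estimated probabilities. They make no claim about conditional mutual information or about recovery of the Markov Blanket.

## 7 Conclusions

The advantage promised by inequality (1) is available to data-driven rules for every target, up to the remainders in Theorems 1–3. For sparse tables with bounded cell probabilities we have found the exact order of the worst-case excess. At one observation per cell it is polynomially larger than the excess over the MSE oracle.

For $n$ much larger than $m$ the exact order remains open, between $m^{-1/3}/n$ and $m^{-1/4}/n$. The rules of Theorems 1, 2 and 4 are explicit, but those of Theorems 3 and 5 come from a minimax argument and are not known to be efficiently computable. We have not optimised the constants or studied the rules numerically.

## A Proof of the lower bound in Theorem 4

The distribution will be uniform outside a sequence of holes, chosen along a path of a random tree. The sample reveals the path up to a depth governed by the number of occupied cells. We arrange that, with constant probability, exactly two candidates for the next hole remain.

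**Parameters.** Put

$$w=\max\{1,n/\sqrt m\},\quad b=\lceil\sqrt w\rceil,\quad L=7b,\quad s=\lfloor m/(100b)\rfloor,\quad m'=m-Ls.$$

For large $m$ we have $m'\ge0.93m$ and $1/200\le bs/m\le1/100$.

Let $D$ be the number of occupied cells in a sample of size $n$ from a uniform distribution on $m'$ cells. Deleting an observation changes the number of repeats $n-D$ by one if that observation shares its cell, and otherwise leaves it unchanged. The Efron–Stein inequality gives $\mathrm{Var}\,D\le n^2/m'\le2w^2$. Also $\mathbb E\|\hat p\|^2\le3/n$. Hence, with probability at least $1/2$,

$$|D-\mathbb ED|\le3w\quad\text{and}\quad\|\hat p\|^2\le12/n.$$

Cover these values of $D$ by $L$ consecutive blocks of $b$ positive integers. Group the blocks by their number modulo $A=1001$. By choosing the best group, we obtain numbers $d_j=d_1+(j-1)Ab$, $1\le j\le L$, such that the event

$$G=\big\{\|\hat p\|^2\le12/n,\ \ d_j-b<D\le d_j\text{ for some }j\big\}$$

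has probability at least $1/(2A)$.

For large $m$ we have $m'-\mathbb ED=m'(1-1/m')^n\ge0.3m$ and $d_L\le\mathbb ED+C\sqrt m$. Thus $m'-d_L\ge m/4$. Put

$$m_j=m-(j-1)s,\qquad\pi_j(d)=\binom{m_j-d}s\Big/\binom{m_j}s,\qquad k_j=\lfloor1/\pi_j(d_j)\rfloor.$$

Since $\pi_j(d+1)/\pi_j(d)=1-s/(m_j-d)$,

$$\frac sm\le\log\frac{\pi_j(d)}{\pi_j(d+1)}\le\frac{4s}m\qquad(0\le d\le d_L).\tag{6}$$

**The prior and the target.** Construct a tree of depth $L$ in which every node at depth $j-1$ has $k_j+1$ children. Each child independently receives a *hole*. This is a uniformly chosen set of $s$ cells among the $m_j$ cells outside the holes of its ancestors.

Choose a leaf uniformly, and let $p$ be uniform on the $m'$ cells outside the holes on its path. Then $p\in\mathcal P_2$. The tree is known to the rule, but the leaf is not.

Call a node *consistent* if no observation falls into its hole or the holes of its ancestors. On $G$, let $j$ be the index determined by $D$, and let $H$ be the hole of the first consistent node at depth $j$. The target is the uniform distribution on $H$. Outside $G$ it is $\hat p$.

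On $G$ we have $\|\hat p^{(1)}-\hat p\|^2=1/s+\|\hat p\|^2$ and $\langle p,\hat p\rangle=1/m'$. Put $W=m'p(H)/s\in[0,1]$. The unconstrained minimiser of $SE$ is

$$\frac{(W-1)/m'+\|\hat p\|^2}{1/s+\|\hat p\|^2}.$$

It lies in $[0,1]$, because $\|\hat p\|^2\ge1/m'$. Inverting this formula and truncating, we see that every rule defines an estimator $\hat W\in[0,1]$ with

$$SE(\hat\lambda)-SE(\lambda_{SE})\ge\frac{(\hat W-W)^2}{m^2(1/s+12/n)}\quad\text{on }G.\tag{7}$$

**Two candidates.** Fix a sample in $G$ and put $\vartheta=e^{-5}$. By (6),

$$\begin{aligned}&k_i\pi_i(D)\le\vartheta^{j-i}&&(i<j),\\ &1/2\le k_j\pi_j(D)\le1.05,\\ &(k_i+1)\pi_i(D)\ge1/\vartheta&&(i>j).\end{aligned}\tag{8}$$

Condition also on the true path and its holes. The numbers of consistent siblings of its nodes are then independent, with laws $\mathrm{Bin}(k_i,\pi_i(D))$.

With probability at least $0.99$ there is no such sibling at any depth $i<j$. With probability at least $1/20$ there is exactly one at depth $j$. Indeed, this is clear if $k_j=1$. Otherwise $\pi_j(D)\le0.525$, and $(1-\pi_j(D))^{k_j}\ge e^{-1.05/0.475}>1/10$.

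Let $\mathcal E$ be the event that there is exactly one consistent node at each depth $i<j$ and exactly two, $v_1$ and $v_2$ in this order, at depth $j$. We have shown that its conditional probability is at least $1/25$.

On $\mathcal E$, if the true path passes through $v_1$, then $W=0$. If it passes through $v_2$, then $H$ is a uniform $s$-subset of the $m_j-D$ unobserved cells outside the earlier holes. Of these cells, $m'-D$ belong to the support of $p$. In this case $W$ has conditional mean $(m'-D)/(m_j-D)\ge1/4$.

**The rest of the tree does not separate the candidates.** Given the tree and the leaf, the sample has probability $(m')^{-n}$ if the leaf is consistent and 0 otherwise.

Fix also the tree up to depth $j$, and suppose that $\mathcal E$ holds. Let $P_0$ be the law of the deeper part of the tree before conditioning on the sample. Under $P_0$, the consistent descendants of $v_r$ form a branching process with offspring laws $\mathrm{Bin}(k_i+1,\pi_i(D))$. Denote their means by $\mu_i$.

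Let $Z_r$ be the number of consistent leaves below $v_r$, divided by $\prod_{i>j}\mu_i$. By Bayes' formula, $v_1$ and $v_2$ are equally likely to lie on the true path. Given that $v_r$ does, the deeper part of the tree has density $Z_r$ with respect to $P_0$.

A binomial variance is at most the corresponding mean. The variance recursion for branching processes and (8) therefore give

$$\mathrm{Var}_0Z_r\le\sum_{i>j}\frac1{\mu_{j+1}\cdots\mu_i}\le\frac\vartheta{1-\vartheta}<\frac1{100}.$$

So the two conditional laws are within total variation distance $1/10$. The conditional means of $\hat W$ under them differ by at most $1/10$. Averaging over the upper part of the tree, we obtain

$$\mathbb E\big(|\hat W-W|\ \big|\ \text{sample},\mathcal E\big)\ge\frac12\Big(\frac14-\frac1{10}\Big).$$

By (7) and Jensen's inequality, the Bayes excess averaged over trees is at least $c\min\{s,n\}/m^2$. Some fixed tree attains this bound. Since $s\asymp\min\{m,m^{5/4}n^{-1/2}\}$ and $n\le m$, the proof is complete. □

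## B Proof of Theorem 6

We use many independent random codes at rates close to capacity. It is classical that the decoding transition for block length $k$ has width of order $\sqrt k$ (cf. Polyanskiy et al. 2010). Among $\sqrt k$ such codes, one is undecided with constant probability.

Let $B$ be the largest power of two with $m_1:=2B^3\le m$, and put $k=B^2$. Then $m_1>m/8$ and $k\asymp m^{2/3}$.

**A Gaussian experiment.** Observe independent vectors $Y_b\sim N(\theta_b,I_k)$, $b=1,\dots,B$. We claim that there is a finite prior under which, with probability at least $c$, some $b$ and some $\xi\in\{-1,1\}^k$ satisfy:

(a) the posterior probability of $\theta_b=\xi/4$ lies in $(1/200,9/10)$;

(b) every other possible value of $\theta_b$ has $\langle\xi,\theta_b\rangle\le k/8$;

(c) $|\langle\xi,Y_b\rangle-k/4|<k/32$.

Consider one block, with $\theta_b=\xi/4$ and $\xi$ uniform. For a sign vector $\xi'$, let $\Lambda(\xi')$ be the density of $Y_b$ under $\xi'/4$ divided by its average over all sign vectors.

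The variable $\log\Lambda(\xi)$ is a sum of $k$ independent terms $\log\{2P(\xi_i\mid Y_{bi})\}$. Their means are mutual informations, each at most $1/32$. Their variances are at most $2\max_{0<x\le1}x\log^2x<2$. Let $I\le k/32$ be the mean of the sum.

Since $\mathbb E\{1/\Lambda(\xi)\}=1$, with probability at least $1/2-1/8-1/8$ we have

$$\Lambda(\xi)\ge\mathrm{median}\{\Lambda(\xi)\mid Y_b\},\qquad\Lambda(\xi)\ge1/8,\qquad|\log\Lambda(\xi)-I|\le4\sqrt k.\tag{9}$$

On this event $j^*=\max\{0,\lceil\log_2\Lambda(\xi)\rceil\}$ belongs to a fixed set of at most $14\sqrt k$ integers.

Draw $j$ uniformly from that set and put $M=2^j$. Form a list of $M+1$ independent uniform sign vectors, and let $\xi$ be a uniformly chosen entry. The list defines the prior for this block.

Suppose that (9) holds and $j=j^*$, so that $\Lambda(\xi)\le M\le8\Lambda(\xi)$. Let $\Sigma$ be the sum of $\Lambda(\xi')$ over the other $M$ entries. Given $(\xi,Y_b,j)$, these entries are independent and uniform, so $\Sigma$ has mean $M$. For each of them,

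$$\beta:=\mathbb E\big[\Lambda(\xi')1\{\Lambda(\xi')\le M\}\mid Y_b\big]$$

is the conditional distribution function of $\Lambda(\xi)$ given $Y_b$, evaluated at $M$. Thus $\beta\ge1/2$.

The sum of these truncated terms has mean $M\beta$ and variance at most $M^2\beta$. By the Paley–Zygmund inequality, $\Sigma\ge M/4$ with probability at least $1/12$. By Markov's inequality, $\Sigma>24M$ with probability at most $1/24$. Hence, with probability at least $1/24$, the posterior weight $\Lambda(\xi)/(\Lambda(\xi)+\Sigma)$ lies in $[1/193,4/5]$.

Condition (b) fails with probability at most $Me^{-k/8}$, where $M\le8e^{k/32+4\sqrt k}$. Condition (c) fails with unconditional probability at most $2e^{-k/2048}$. For large $k$, each block therefore satisfies (a)–(c) with probability at least $c/\sqrt k$. There are $\sqrt k$ independent blocks, so the claim holds for some fixed choice of the lists. For this choice, the set $\mathcal Y$ of observations for which some $b$ and $\xi$ satisfy (a)–(c) is open.

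**Embedding in the multinomial model.** Label $m_1$ of the cells by $(i,l,\pm)$, where $i\le k$ and $l\le B$. Let $(h_{bl})$ be a Hadamard matrix of order $B$, and define

$$(\Gamma\theta)(i,l,\pm)=\pm(2B)^{-1/2}\sum_bh_{bl}\theta_{bi},$$

with zeros in the remaining cells. The map $\Gamma$ is an isometry into the vectors with zero sum. Put

$$p_\theta=1/m+(nm)^{-1/2}\Gamma\theta,\qquad Y^{(n)}=\sqrt{nm}\,\Gamma^{\top}\hat p.$$

For fixed $m$ and large $n$, all the $p_\theta$ belong to $\mathcal P_2$. By the central limit theorem, $Y^{(n)}$ converges in law to $N(\theta,I)$ under $p_\theta$. By Taylor's formula, the log-likelihood ratio with respect to the uniform distribution is $\langle\theta,Y^{(n)}\rangle-\|\theta\|^2/2+o_P(1)$.

The prior is finite and $\mathcal Y$ is open. Hence, for all large $n$, with probability at least $c$ we have $\min_x\hat p(x)\ge1/(2m)$ and there are $b$ and $\xi$ which satisfy (a)–(c) for $Y^{(n)}$, with the multinomial posterior and the interval $(1/300,19/20)$ in (a). Choose them as functions of $N$.

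Let $v$ be the image under $\Gamma$ of the vector equal to $\xi/\sqrt k$ in block $b$ and to 0 elsewhere. It is a unit vector with $m_1$ entries equal to $\pm m_1^{-1/2}$, and

$$\langle v,p_\theta\rangle=\langle\xi,\theta_b\rangle/\sqrt{nmk}.$$

By (a) and (b), this quantity has posterior variance at least $ck/(nm)$. For $A(N)=\{x:v(x)>0\}$ we have

$$p_\theta(A(N))=\frac{m_1}{2m}+\frac{\sqrt{m_1}}2\langle v,p_\theta\rangle.$$

Its posterior variance is at least $ck/n$, which proves (ii).

For (i), take the target $\hat p-v/(2m)$ on this event and $\hat p$ otherwise. Then $u=-v$ and

$$V=\langle u,p_\theta-\hat p\rangle=\langle\xi,Y_b^{(n)}-\theta_b\rangle/\sqrt{nmk}.$$

For large $n$ the best point of the segment is $\hat p+V_+u$, and the point $\hat p+su$ has excess at least $(s-V_+)^2$. By (b) and (c), the numerator of $V$ is below $k/32$ if $\theta_b=\xi/4$ and above $3k/32$ otherwise. By (a), $V_+$ has posterior variance at least $ck/(nm)$. This proves (i). □
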